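# MERGING SEVERAL REVERSE CONVEX CONSTRAINTS WITHOUT AN ADDITIONAL VARIABLE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We consider the problem

$$(P_m)\qquad \text{Minimize } f(x),\ \text{ s.t. } x\in D,\ \ g_1(x)\le 0,\dots,g_m(x)\le 0,$$

where $D\subset R^n$ is compact and convex, $f$ is convex, and the $g_i:R^n\to R$ are concave. Each constraint $g_i\le0$ removes an open convex set and is called *reverse convex*.

The algorithms of Tuy [7] and Thach [5] are designed for $m=1$. The general case is brought within their reach by a device which Thach [5, Section 1] takes from [7]. With $p=\sum_i g_i$ and $q=\min_j\sum_{i\ne j}g_i$, the $m$ constraints hold at $x$ if and only if

$$p(x)\le t\le q(x)\quad\text{for some } t\in R. \tag{1}$$

This leaves one convex and one reverse convex constraint, in $R^{n+1}$. We ask what the variable $t$ is worth: *if we stay in $R^n$, how many problems with one reverse convex constraint does it take to replace $(P_m)$?*

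Call a set of the form

$$P=E\setminus(C_1\cup\dots\cup C_k)$$

a *$k$-piece* if the $C_l$ are open convex sets and $E$ is a closed convex set, possibly intersected with finitely many open halfspaces. These sets need not be related to the $g_i$ in any way. The piece is *polyhedral* if $E$ is given by finitely many linear inequalities, strict or not. Put

$$X=\{x\in R^n: g_i(x)\le 0\ \forall i\},\qquad F=D\cap X,\qquad F_\varepsilon=\{x\in D: g_i(x)\le-\varepsilon\ \forall i\}.$$

Let $N_k(\varepsilon)$ be the least number of $k$-pieces $P_1,\dots,P_N$ such that

$$F_\varepsilon\subset P_1\cup\dots\cup P_N\subset F. \tag{2}$$

If the pieces are closed and $F_\varepsilon\neq\emptyset$, minimizing $f$ over each of them gives a feasible point whose value is at most $\min\{f(x):x\in F_\varepsilon\}$. This is the kind of approximate optimality used in [5, Theorem 3]. When $-g_i\le1$ on $D$, freezing $t$ in (1) at multiples of $\varepsilon$ gives $N_1(\varepsilon)=O(m/\varepsilon)$.

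The closest earlier work is that of Hildebrand and Göß [1] on integer programming. They assume that the pairwise intersections of the boundaries of the removed sets lie in finitely many hyperplanes, and split the problem into polyhedral subproblems with one removed set each. They note that two ellipsoids can violate this assumption. In the opposite direction, Thach [6] showed that with one additional variable every closed set can be described by one convex and one reverse convex constraint. The cost of doing without additional variables has been studied for integer linear programs by Kaibel and Weltge [2]. Coverings by convex sets are studied by Matoušek and Valtr [4], and coverings of sets like $X$ by flats by Keller and Perles [3]. We know of no earlier lower bound for (2) with $k\ge1$.

We prove three results.

**A.** For strictly concave $g_i$, the set $X$ is a finite union of 1-pieces if and only if its corners (defined in Section 2) lie in finitely many hyperplanes. In that case polyhedral pieces suffice.

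**B.** Fix $1\le k<m$ and $n\ge m+1$. Over all systems with $-g_i\le1$ on $D$, the largest value of $N_k(\varepsilon)$ has exact order

$$\big(\ln(1/\varepsilon)\big)^{m-k+1}\qquad(\varepsilon\to0).$$

If the curvatures of the $g_i$ are within a factor $A\ge2$ of one another, in the sense of Section 3, the exact order is $\ln(1/\varepsilon)\,(\ln\min\{A,1/\varepsilon\})^{m-k}$. The constants depend only on $m$, and the upper bounds hold in every dimension.

**C.** Suppose the $g_i$ are $C^3$ with negative definite Hessians, the active gradients are linearly independent on $X$, and the sets $\{g_i\ge0\}$ lie in $\operatorname{int}D$. Then either $F$ is a finite union of 1-pieces, or $N_1(\varepsilon)$ has exact order $\ln(1/\varepsilon)$. The second case already occurs for two ellipsoids in $R^3$.

Section 2 proves A. The upper and lower bounds in B are proved in Sections 3 and 4, and C in Section 5. Section 6 comments on the scope of the results, and the Appendix contains examples.

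## 2. EXACT REDUCTION

The intersection of a $k$-piece with an affine subspace is a $k$-piece of that subspace. We shall also use the following fact repeatedly.

**LEMMA 1.** *Let $z$ belong to the $k$-piece $P=E\setminus\bigcup C_l$. There is a linear subspace $L$ of codimension at most $k$ with $(z+L)\cap E\subset P$. If $k=1$, there is a closed halfspace $H$ with $z\in\partial H$ and $H\cap E\subset P$.*

*Proof.* Choose $a_l\ne0$ with $\langle a_l,x-z\rangle<0$ on $C_l$. Every $x\in E$ with $\langle a_l,x-z\rangle\ge0$ for all $l$ belongs to $P$. □

A point $x\in X$ is a *corner* if $X$ contains no half-ball centred at $x$. At a corner at least two constraints are active.

**THEOREM 1.** *Consider the conditions:*

(a) *$X$ is a finite union of 1-pieces;*

(b) *the corners of $X$ lie in finitely many hyperplanes;*

(c) *$X$ is a finite union of polyhedral 1-pieces.*

*Then* (c) ⇒ (a) ⇒ (b). *If the $g_i$ are strictly concave, the three conditions are equivalent.*

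*Proof.* The first implication is trivial.

(a) ⇒ (b). Let $X=\bigcup_j(E_j\setminus C_j)$. Divide $X$ into finitely many classes according to the two sets

$$I(x)=\{i:g_i(x)=0\},\qquad J(x)=\{j:x\in\operatorname{cl}E_j\}.$$

It suffices to show that a class $Z$ which lies in no hyperplane contains no corner.

Take $x\in Z$ and $w\in\operatorname{int}\operatorname{conv}Z$. Then $g_i(w)\ge0$ for $i\in I(x)$, and $w\in\operatorname{int}\operatorname{cl}E_j=\operatorname{int}E_j$ for $j\in J(x)$. By concavity, the points

$$z_\rho=x+\rho(x-w),\qquad\rho>0, \tag{3}$$

satisfy $g_i(z_\rho)\le0$ for $i\in I(x)$. Hence $z_\rho\in X$ for small $\rho$, and one piece $E_j\setminus C_j$ contains $z_\rho$ for a sequence $\rho\to0$. It follows that $j\in J(x)$ and $x\notin C_j$. Since $x$ is a proper convex combination of $z_\rho\in E_j$ and $w\in\operatorname{int}E_j$, we have $x\in\operatorname{int}E_j$. By Lemma 1, $x$ is not a corner.

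(b) ⇒ (c). We use Tietze's theorem [8, Part IV]: an open connected subset of $R^n$ is convex if each of its boundary points is the centre of an open half-ball disjoint from it.

Let $U=R^n\setminus X$, and let $G$ be an open cell of the arrangement of the hyperplanes in (b). The set $U\cap G$ has at most $m$ components. A boundary point of a component either lies on $\partial G$ or is a point of $X$ which is not a corner. By Tietze's theorem the components are convex. Add to the arrangement hyperplanes separating them pairwise. Now $U\cap G$ is convex for every open cell $G$.

Let $G'$ be a relatively open face of $\operatorname{cl}G$, possibly $G$ itself. There is an open cone $T$ such that $G$ coincides with $x+T$ near each $x\in G'$. A point $x\in G'$ lies outside $\operatorname{cl}(X\cap G)$ exactly when

$$x+\{u\in T:|u|<\delta\}\subset U\cap G\quad\text{for some }\delta>0.$$

Such points therefore form a relatively open convex subset of $G'$. Its preimage under the orthogonal projection onto $\operatorname{aff}G'$ is open and convex, so $G'\cap\operatorname{cl}(X\cap G)$ is a polyhedral 1-piece. These finitely many pieces lie in $X$ and cover $\operatorname{cl}\operatorname{int}X$.

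It remains to see that $X\setminus\operatorname{cl}\operatorname{int}X$ is finite. Let $x\in X$. If some $w\ne x$ has $g_i(w)\ge0$ for all $i\in I(x)$, then strict concavity puts the points (3) in $\operatorname{int}X$ for small $\rho$. Otherwise $x$ is the only solution of these inequalities, and is determined by $I(x)$. □

*Remark 1.* Additional variables do not remove obstruction (b) if all convex constraints must be linear (compare [1, Remark 19]). Let $\Pi\subset R^n\times R^d$ be a polyhedron with bounded fibres over $R^n$, and let $C$ be open and convex. A fibre meets the complement of $C$ if and only if one of its vertices does. The vertices are basic solutions, which depend affinely on $x$. So the projection of $\Pi\setminus C$ is a finite union of 1-pieces, and it can equal $X$ only if (b) holds.

## 3. APPROXIMATE REDUCTION

Write $y_i=-g_i$. We say that the system has *curvature ratio at most $A$* if $Ay_i-y_j$ is convex on $D$ for all $i,j$. For $A=\infty$ no condition is imposed. In Sections 3 and 4 we assume

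$$1\le k<m,\qquad 2\le A\le\infty,\qquad 0<\varepsilon\le\tfrac12,$$

and put $B=\min\{A,1/\varepsilon\}$.

**THEOREM 2.** *If $y_i\le1$ on $D$ for all $i$ and the curvature ratio is at most $A$, then*

$$N_k(\varepsilon)\le m^2\big(2+\log_2(1/\varepsilon)\big)\big(3+\log_2B\big)^{m-k},$$

*and the pieces can be taken closed.*

The idea is to rescale the constraints before freezing $t$ in (1).

*Proof.* Let $r=m-k+1$. Given $I\subset\{1,\dots,r\}$, an index $l\in I$, weights $\lambda_i>0$ $(i\in I)$ and a number $\sigma$, let $P$ consist of the $x\in D$ such that

$$\sum_{i\in I}\lambda_iy_i(x)\ge\sigma,\qquad y_j(x)\ge0\quad(j>r), \tag{4}$$

$$\sum_{i\in I\setminus\{j\}}\lambda_iy_i(x)\le\sigma\quad(j\in I),\qquad Ay_l(x)-y_j(x)\le0\quad(j\le r,\ j\notin I). \tag{5}$$

For $A=\infty$ we use only $I=\{1,\dots,r\}$. The $k$ constraints (4) are reverse convex and the constraints (5) are convex on $D$, so $P$ is a closed $k$-piece. Subtracting the sums gives $y_j\ge0$ on $P$ for $j\in I$. Then $y_j\ge Ay_l\ge0$ for the other $j\le r$. Thus $P\subset F$.

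Now let $x\in F_\varepsilon$. For $i\le r$ choose the power of two $\lambda_i$ with $1\le\lambda_iy_i(x)<2$, so that $1\le\lambda_i<2/\varepsilon$. Let $\lambda_l$ be the largest of these weights, and put

$$I=\{i\le r:\lambda_l\le2A\lambda_i\},\qquad\sigma=\Big\lfloor\sum_{i\in I}\lambda_iy_i(x)\Big\rfloor.$$

Then (4) holds. The first group in (5) holds because every term of the sum is at least 1. For $j\le r$, $j\notin I$, we have $y_j(x)\ge1/\lambda_j>2A/\lambda_l>Ay_l(x)$. Hence $x\in P$.

There are $r$ choices for $l$ and at most $2+\log_2(1/\varepsilon)$ for $\lambda_l$. For each other $i\le r$, either $i\notin I$, or $\lambda_l/\lambda_i$ is a power of two in $[1,2B]$. This makes at most $3+\log_2B$ choices. Finally, $\sigma$ is one of the $|I|\le r$ integers in $[\,|I|,2|I|)$. □

*Remark 2.* For $k=1$, the reverse convex constraint in (4) is given by a strictly concave function whenever the $g_i$ are strictly concave. This is one of the hypotheses of [5, Theorem 2]. The function $p(x)-t$ in (1) never satisfies it.

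## 4. SHARPNESS OF THE BOUND

Let $a=1/A$, with $a=0$ if $A=\infty$. Let $K$ be the $m\times m$ matrix with entries 1 on the diagonal and $a$ elsewhere. Our examples have the form

$$g(x,s)=K\big(s-\varphi(x)\big),\qquad x\in R^d,\ s\in R^m, \tag{6}$$

where $\varphi_1,\dots,\varphi_m$ are convex. For finite $A$ we have $AK_{ij}\ge1\ge K_{lj}$, so the curvature ratio is at most $A$.

**THEOREM 3.** *There are $c(m),\varepsilon_0(m)>0$ such that, for $\varepsilon\le\varepsilon_0(m)$, the inequality*

$$N_k(\varepsilon)\ge c(m)\ln(1/\varepsilon)\,(\ln B)^{m-k} \tag{7}$$

*holds for each of the following systems, both of which satisfy the hypotheses of Theorem 2:*

(a) *a piecewise linear system* (6) *in $R^{m+1}$, depending on $\varepsilon$;*

(b) *the quadratic system* (6) *in $R^{2m}$, independent of $\varepsilon$, with $\varphi_j(x)=x_j^2$ and*

$$D=\{(x,s):0\le x_j\le1,\ x_j^2-1/m\le s_j\le1\ \ \forall j\}.$$

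Part (a) extends to all $n\ge m+1$ by adding dummy variables. The proof finds one fibre $x=\text{const}$ in which no piece can cover much. In a fibre we use the coordinates $v=\varphi(x)-s$, and put

$$Q=\{v:Kv\ge0\},\qquad\Omega=\{v:\varepsilon\le v_i\le1/m,\ v_i\le Bv_j\ \ \forall i,j\},\qquad d\mu=\prod_i\frac{dv_i}{v_i}.$$

Assume $\varepsilon\le m^{-4}$. Then $\Omega$ contains all $v$ with $\varepsilon\le v_1\le\varepsilon^{3/4}$ and $1\le v_i/v_1\le\sqrt B$ for $i\ge2$. Hence

$$\mu(\Omega)\ge2^{-m-1}\ln(1/\varepsilon)\,(\ln B)^{m-1}. \tag{8}$$

Since $aB\le1$, we have $\varepsilon\le(Kv)_i\le mv_i\le1$ on $\Omega$. Moreover,

$$v\in\Omega,\ \ v\pm w\in Q\quad\Longrightarrow\quad|w_i|\le3m^2v_i\ \ \forall i. \tag{9}$$

Indeed, $|(Kw)_j|\le mv_j$ for all $j$, so $|\sum w_j|\le|\sum(Kw)_j|\le m^2Bv_i$. Now (9) follows from $(1-a)w_i=(Kw)_i-a\sum w_j$, together with $a\le\frac12$ and $m\geq2$.

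**LEMMA 2.** *Let $P=E\setminus\bigcup C_l$ be a $k$-piece in $R^m$ with $P\subset Q$ and $S=P\cap\Omega\ne\emptyset$. Put $\beta_i=\sup\{v_i:v\in S\}$. If $E$ contains the box*

$$W=\{z:|z_i|\le\beta_i/(2m)\ \ \forall i\},$$

*then $\mu(S)\le c_1(m)(\ln B)^{k-1}$.*

*Proof.* Note that $\beta_i\le B\beta_j$. For $v\in S$ put $r_i=v_i/\beta_i\le1$. At the cost of a factor $m!$, we may restrict attention to the part of $S$ where $r_1\le\dots\le r_m$. Fix $v$ in this part, take $L$ from Lemma 1, and write

$$\|w\|=\max_i|w_i|/v_i,\qquad\delta_1=1/(10m^3),\qquad\delta_2=\delta_1/(100m^4).$$

*Step 1: $r_m\ge\delta_1$.* As $k<m$, there is $w\in L$ with $\|w\|=4m^2$. If $r_m<\delta_1$, then $v\pm w\in W\subset E$. So $v\pm w\in P\subset Q$, contrary to (9).

*Step 2: if $(1+\eta)v\in E$ with $0<\eta\le1$, then $r_k\ge\delta_2\eta$.* The vectors $e_1,\dots,e_k,v$ are independent. Hence $L$ contains a nonzero vector $w=u-\tau v$ with $u\in\operatorname{span}(e_1,\dots,e_k)$ and $\tau\ge0$. Scale it so that

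$$\|u\|\le4m^2,\qquad\tau\le\eta/4,$$

with equality in at least one place. Suppose that $r_k<\delta_2\eta$. Then $|u_i|\le4m^2\delta_2\eta\beta_i$ for all $i$.

If $\|u\|=4m^2$, then $\|w\|>3m^2$. For either sign,

$$v\pm w=\lambda(1+\eta)v+(1-\lambda)\frac{\pm u}{1-\lambda},\qquad\lambda=\frac{1\mp\tau}{1+\eta}\in[0,1-\eta/4].$$

Here $\pm u/(1-\lambda)\in W$, because $16m^2\delta_2\le1/(2m)$. Thus $v\pm w\in E$, and again (9) is contradicted.

If $\tau=\eta/4$, take $\theta=(1+\frac1{4m})/\tau\le5/\eta$ and

$$z=v+\theta w=-\frac v{4m}+\theta u.$$

Since $|\theta u_i|\le\delta_1\beta_i/(5m^2)$, we have $z\in W$, and so $z\in P\subset Q$. On the other hand $u_m=0$ and $a\beta_i\le\beta_m$, so Step 1 gives

$$(Kz)_m\le-\frac{\delta_1\beta_m}{4m}+\frac{\delta_1\beta_m}{5m}<0,$$

a contradiction.

*Step 3.* In the coordinates $\rho=\ln r_m$ and $\xi_i=\ln(r_m/r_i)$ $(i<m)$, $\mu$ is Lebesgue measure, and

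$$2\ln B\ge\xi_1\ge\dots\ge\xi_{m-1}\ge0.$$

Fixing $\xi$ fixes a ray from the origin. Let $v$ and $tv$, $t>1$, be points of $S$ on this ray. By Step 1, $t\le1/\delta_1$. Step 2 therefore applies with $\eta=\delta_1(t-1)$ and gives

$$\ln t\le t-1\le\frac{r_k}{\delta_1\delta_2}\le\frac{e^{-\xi_k}}{\delta_1\delta_2}.$$

This bounds the range of $\rho$ for each $\xi$. Integrating over $\xi$,

$$\mu(S)\le\frac{m!}{\delta_1\delta_2}(2\ln B)^{k-1}\int_0^\infty\xi^{m-1-k}e^{-\xi}\,d\xi.\qquad\square$$

An arbitrary piece need not satisfy $W\subset E$ in a given fibre. We force this inclusion by using many fibres. Put

$$T=\lceil1/\varepsilon\rceil,\qquad M=32m^2/\varepsilon.$$

A *$j$-line* is a set of $T$ points of $\{0,\dots,T-1\}^m$ differing only in the $j$-th coordinate. A family of points $x(t)\in R^d$, $t\in\{0,\dots,T-1\}^m$, is a *grid for $\varphi$* if on every $j$-line the following hold:

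(i) $x(t)$ is an affine function of $t_j$;

(ii) whenever $t=\lambda t'+(1-\lambda)t''$ lies strictly between $t'$ and $t''$,

$$\lambda\varphi(x(t'))+(1-\lambda)\varphi(x(t''))-\varphi(x(t))=h(e_j+\zeta)$$

for some $h\ge M$ and $|\zeta|_\infty\le1/M$.

The points $(x(t),\varphi(x(t))-v)$ with $v\in\Omega$ are the *test points over $t$*.

**LEMMA 3.** *If $N$ $k$-pieces contained in $\{g\le0\}$ cover all test points of a grid, then $N\ge c_2(m)\ln(1/\varepsilon)(\ln B)^{m-k}$, where $c_2(m)>0$.*

*Proof.* We may assume $N<T/(2m)$, since otherwise the bound is immediate. Say that a piece is *present at $t$* if it contains a test point over $t$. For each piece and each line, strike out the first and the last $t$ at which the piece is present. At most $2mNT^{m-1}<T^m$ points are struck out. Fix a surviving $t$.

Consider a piece present at $t$. Let $E,S,\beta,W$ refer to its intersection with the fibre over $x(t)$, in the coordinates $v$. We claim that $W\subset E$.

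Averaging $m$ suitable points of $S$ gives $b\in E\cap[0,1]^m$ with $b_i\ge3\beta_i/(4m)$ for all $i$. On the $j$-line through $t$, the piece is present on both sides of $t$. By (i) and (ii), the segment joining two corresponding test points meets our fibre at a point

$$p^j=\omega-h_j(e_j+\zeta)\in E,\qquad\omega\in[0,1]^m.$$

Hence $p^j-b=-h_j(e_j+\zeta^j)$ with $h_j\ge M$ and $|\zeta^j|_\infty\le2/M$.

Let $z\in W$. The coordinates of $b-z$ lie in $[\varepsilon/(4m),2]$. The matrix with columns $\zeta^j$ has $\infty$-norm at most $2m/M\le\frac12$. Therefore

$$b-z=\sum_j\alpha_j(e_j+\zeta^j)\quad\text{with}\quad|\alpha-(b-z)|_\infty\le\frac{8m}M=\frac\varepsilon{4m}.$$

In particular $0\le\alpha_j\le3$ and $\sum\alpha_j/h_j\le1$. Thus

$$z=b+\sum_j\frac{\alpha_j}{h_j}(p^j-b)\in E,$$

which proves the claim.

By Lemma 2, each piece covers a part of $\Omega$ of measure at most $c_1(m)(\ln B)^{k-1}$ in this fibre. Now apply (8). □

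*Proof of Theorem 3.* (a) Take $d=1$, $x(t)=\sum_jt_jT^{j-1}$ and $\varphi_i=M^i\psi_i$, where $\psi_i$ is the piecewise linear interpolant of $x^2$ at the multiples of $T^{i-1}$.

Let $x'<x<x''$ come from three points of a $j$-line. For $i>j$, the function $\psi_i$ is affine on $[x',x'']$, so the $i$-th coordinate of the vector in (ii) is zero. For $i\le j$, the function $\psi_i(x)-x^2$ has period $T^{i-1}$ and so takes the same value at the three points. The $i$-th coordinate is then $M^i(x-x')(x''-x)$. Thus we have a grid.

Let $D$ be the convex hull of the test points. Then $-g_i\le1$ on $D$, the test points lie in $F_\varepsilon$, and Lemma 3 gives (7).

(b) On $D$ we have $v_j\le1/m$, so $-g_i\le1$. Put $\delta=\varepsilon^{1/5}$ and form $T,M,\Omega$ with $\delta$ in place of $\varepsilon$. Under the linear substitution $x=\tilde x/T$, $s=\tilde s/(MT^2)$, the map $MT^2g$ takes the form (6) with $\tilde\varphi_j=M\tilde x_j^2$. The points $\tilde x(t)=t$ form a grid for $\tilde\varphi$.

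In the original variables, its test points lie in $D$ and satisfy

$$-g_i\ge\frac\delta{MT^2}\ge\frac{\delta^4}{128m^2}\ge\varepsilon$$

for small $\varepsilon$. Since $\min\{A,1/\delta\}\ge B^{1/5}$, Lemma 3 again gives (7). □

## 5. CASE WHERE THE CONSTRAINTS ARE SMOOTH

Theorems 2 and 3 describe the worst case. We now determine the order of $N_1(\varepsilon)$ for every individual system satisfying the following assumptions:

(S1) the $g_i$ are of class $C^3$, with negative definite Hessians;

(S2) at each point of $X$ the gradients of the active constraints are linearly independent;

(S3) the sets $\{g_i\ge0\}$ lie in $\operatorname{int}D$.

By (S2), the corners are exactly the points of $X$ with at least two active constraints. By (S3), they form a compact set.

**THEOREM 4.** *Assume* (S1)–(S3). *If the corners lie in finitely many hyperplanes, then $F$ is a finite union of 1-pieces. Otherwise there are $c,c'>0$, depending on the system, such that for all small $\varepsilon$*

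$$c\ln(1/\varepsilon)\le N_1(\varepsilon)\le c'\ln(1/\varepsilon).$$

The first assertion follows from Theorem 1. By (S1) the curvature ratio on $D$ is finite, so the upper bound follows from Theorem 2 after rescaling the $g_i$. The lower bound will follow from two lemmas.

**LEMMA 4.** *Assume* (S1)–(S3), *and suppose the corners do not lie in finitely many hyperplanes. Then, after renumbering the constraints, there are a 3-dimensional affine subspace $H$ and a $C^3$ arc $\Gamma\subset H\cap X$ along which:*

1) *exactly $g_1$ and $g_2$ are active;*

2) *the restrictions of $g_1,g_2$ to $H$ have independent gradients;*

3) *$\Gamma',\Gamma'',\Gamma'''$ are independent.*

*Proof.* For $n\le2$ there are finitely many corners, so $n\ge3$. Let $\Sigma_{ij}\subset X$ be the $(n-2)$-dimensional manifold where exactly $g_i$ and $g_j$ are active. By strict concavity it contains no segment. So a nonempty open subset of it lies in at most one hyperplane.

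Suppose every $\Sigma_{ij}$ lies locally in a hyperplane. Then each of its components lies in a single hyperplane. Near any corner, take the active $g_i$ as part of a coordinate system. In a small coordinate cube each $\Sigma_{ij}$ is connected or empty, and the closures of these sets contain all corners in the cube. By compactness, finitely many hyperplanes contain all corners, contrary to the hypothesis.

Hence some point of, say, $\Sigma=\Sigma_{12}$ has no neighbourhood in $\Sigma$ lying in a hyperplane. Move it to the origin and choose linear coordinates $(x,s)\in R^{n-2}\times R^2$ in which $s_i$ is the differential of $g_i$ at 0. Locally $\Sigma$ is a $C^3$ graph $s=\phi(x)$, and $\phi_1''$ is positive definite by (S1).

For $x$ near 0 and $v\ne0$, let $\gamma(t)\in\Sigma$ be the curve over $x+tv+t^2w/2$. Modulo the tangent space of $\Sigma$, the vectors $\gamma''(0)$ and $\gamma'''(0)$ are

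$$\phi''(v,v)\qquad\text{and}\qquad\phi'''(v,v,v)+3\phi''(v,w), \tag{10}$$

with derivatives taken at $x$.

Suppose these two vectors of $R^2$ are always dependent. Varying $w$ shows that every $v$ is an eigenvector of $(\phi_1'')^{-1}\phi_2''$. So $\phi_2''=\alpha(x)\phi_1''$ for a scalar $C^1$ function $\alpha$. Taking $w=0$ gives $\phi_2'''(v,v,v)=\alpha\phi_1'''(v,v,v)$. Comparison with the derivative of the preceding identity yields $\partial_v\alpha=0$. Thus $\alpha$ is constant and $\phi_2-\alpha\phi_1$ is affine, which puts $\Sigma$ locally in a hyperplane, a contradiction.

So the vectors (10) are independent for some $\gamma$. Let $H=\gamma(0)+\operatorname{span}(\gamma'(0),\gamma''(0),\gamma'''(0))$. The cubic Taylor polynomial $\tilde\gamma$ of $\gamma$ lies in $H$, and $g_i(\tilde\gamma(t))=o(t^3)$ for $i=1,2$. The derivative of $(g_1,g_2)$ at $\gamma(0)$ is invertible on $\operatorname{span}(\gamma''(0),\gamma'''(0))$. By the implicit function theorem, a $C^3$ correction of size $o(t^3)$ in this span moves $\tilde\gamma$ into $\Sigma$. A short arc of the corrected curve has properties 1)–3). □

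Choose affine coordinates $(t,s)\in R\times R^2$ in $H$ so that a part of $\Gamma$ is a graph $s=\psi(t)$, $t\in J$. Here $J$ is a compact interval of length $0<|J|\le1$, and $\psi''(t),\psi'''(t)$ form a basis of $R^2$. If $J$ is short enough, Taylor's formula gives, for $t-a<t<t+b$ in $J$,

$$\frac{b\psi(t-a)+a\psi(t+b)}{a+b}-\psi(t)=ab\Big[\big(\tfrac12+R_1\big)\psi''(t)+\big(\tfrac{b-a}6+R_2\big)\psi'''(t)\Big], \tag{11}$$

where $|R_1|,|R_2|\le\max\{a,b\}/100$.

Consider the points

$$z(t,\rho)=\big(t,\psi(t)-\rho\psi''(t)\big),\qquad t\in J,\quad\varepsilon^{3/4}\le\rho\le\varepsilon^{1/2}.$$

Differentiating $g_i(\Gamma(t))=0$ twice gives $\langle\nabla g_i,\Gamma''\rangle=-\nabla^2g_i(\Gamma',\Gamma')>0$ for $i=1,2$. So $g_i(z(t,\rho))\le-c_0\rho$ for a constant $c_0>0$ and small $\varepsilon$. By 1) and (S3), all the points $z(t,\rho)$ then lie in $F_\varepsilon$ when $\varepsilon$ is small. Their total measure with respect to $dt\,d\rho/\rho$ is $\frac14|J|\ln(1/\varepsilon)$. Theorem 4 therefore follows from the next lemma.

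**LEMMA 5.** *For small $\varepsilon$ and every 1-piece $P\subset F$, the set $\{(t,\rho):z(t,\rho)\in P\}$ has measure bounded by a constant independent of $P$ and $\varepsilon$.*

*Proof.* Write $P=E\setminus C$. In the plane of $H$ with first coordinate $t$, use coordinates $u=(u_1,u_2)$ defined by

$$s=\psi(t)-u_1\psi''(t)-u_2\psi'''(t).$$

Then $z(t,\rho)$ is $(\rho,0)$. By 2), we have $(g_1,g_2)=\Lambda(t)u+O(|u|^2)$ with $\Lambda(t)$ uniformly invertible. Consequently there is a constant $c_1$ such that, for small $\varepsilon$,

$$(\rho,0)\pm w\in F,\quad|w|\le\varepsilon^{1/2}\quad\Longrightarrow\quad|w|\le c_1\rho. \tag{12}$$

Let $Z$ be the set of $t$ such that $z(t,\rho)\in P$ for some $\rho$. Let $\ell(t)$ be the $d\rho/\rho$-measure of the set of these $\rho$.

Fix $\sigma\in[\varepsilon^{1/10},\frac14]$. Call $t\in Z$ *good* if, on each side of $t$, the set $Z$ has a point at distance at least $\sigma$ and a point at distance in $[\sigma^2,\sigma/2]$. The points lacking a far neighbour on the left lie in an interval of length $\sigma$. Two points lacking a near neighbour on the left, if they lie in one interval of length $\sigma/2$, are less than $\sigma^2$ apart. Since $J$ is covered by at most $3/\sigma$ such intervals, these points have outer measure at most $3\sigma$. The same holds on the right. So all points of $Z$ outside a set of measure at most $8\sigma$ are good.

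Let $t$ be good. Choose $t-a,t+b\in Z$ with $\sigma^2\le a\le\sigma/2$ and $b\ge\sigma$. The set $E$ has points over $t-a$ and $t+b$ within $O(\varepsilon^{1/2})$ of the corresponding points of $\Gamma$, and

$$\frac{\varepsilon^{1/2}}{ab}\le\frac{b\,\varepsilon^{1/2}}{\sigma^4}\le b\,\varepsilon^{1/10}.$$

By (11), for small $\varepsilon$ the segment joining them meets our plane at $u=-ab(\alpha,\beta)$, with $\frac14\le\alpha\le1$ and $\beta\ge b/20$. Repeating this with left and right exchanged, we find in $E$ two points $(-\alpha_1,-\beta_1)$ and $(-\alpha_2,\beta_2)$ with

$$\alpha_i\ge\sigma^3/4\ge\varepsilon^{1/2},\qquad\beta_i/\alpha_i\ge\sigma/20.$$

Suppose $(\rho,0)$ and $(\rho',0)$ belong to $P$, with $\rho'\ge2\rho$. The triangle spanned by $(\rho',0)$ and the two points just found contains

$$\{u:|u_1|\le\rho',\ |u_2|\le\sigma(\rho'-u_1)/40\}.$$

Hence $E$ contains the disc with centre $(\rho,0)$ and radius $\sigma\rho'/160$. By Lemma 1 a diameter of this disc lies in $P$, and (12) gives $\rho'/\rho\le160c_1/\sigma$.

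Thus $\ell(t)\le\ln(c_2/\sigma)$ at every good $t$, where $c_2=\max\{2,160c_1\}$. We have shown that

$$\big|\{t:\ell(t)>\ln(c_2/\sigma)\}\big|\le8\sigma\qquad\big(\varepsilon^{1/10}\le\sigma\le\tfrac14\big).$$

Also $\ell\le\ln(1/\varepsilon)$ everywhere. Integrating the distribution function,

$$\int_J\ell(t)\,dt\le\ln(4c_2)+\int_{\ln(4c_2)}^\infty8c_2e^{-h}\,dh+8\varepsilon^{1/10}\ln(1/\varepsilon),$$

which is bounded. □

## 6. DISCUSSION

1) The implication (b) ⇒ (c) of Theorem 1 is a variant of the decomposition of Hildebrand and Göß [1], under a hypothesis on the corners alone. The implication (a) ⇒ (b) shows that a hypothesis of this kind is necessary, even if arbitrary new convex and reverse convex constraints are allowed. For strictly concave systems, nonlinear convex constraints therefore never make an exact finite reduction possible where linear ones fail. Theorem 2 shows that they always give an approximate reduction with polylogarithmically many pieces, for fixed $m$.

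2) Theorems 2 and 3 also show what is gained by allowing several reverse convex constraints in each subproblem. Without a curvature bound, each further constraint saves exactly one logarithmic factor in the worst case, down to $\ln^2(1/\varepsilon)$ for $k=m-1$. For fixed finite $A\ge2$, the worst-case order is $\ln(1/\varepsilon)$ for every $1\le k<m$. For $k=m$ one piece suffices.

3) Our lower bounds concern coverings that do not depend on the objective. They are not bounds on the running time for a given $f$. We have not optimized the dependence on $m$. For $n\le m$ and $A=\infty$, Theorem 2 still applies, but we have not determined the exact order.

## APPENDIX

### EXAMPLES

**EXAMPLE 1.** In $R^3$, let $D$ be the ball of radius 2 about the origin, and let

$$g_1=1-x_1^2-x_2^2-x_3^2,\qquad g_2=2-x_1^2-3x_2^2-4x_3^2.$$

The corners are given by $2x_2^2+3x_3^2=1$ and $x_1^2=1-x_2^2-x_3^2\ge\frac12$. The two gradients are parallel only on the coordinate axes, which contain no corner. So (S1)–(S3) hold.

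The corners with $x_1>0$ form a closed analytic curve through the four non-coplanar points

$$\big(1/\sqrt2,\ \pm1/\sqrt2,\ 0\big),\qquad\big(\sqrt{2/3},\ 0,\ \pm1/\sqrt3\big).$$

This curve meets every plane in a finite set. Hence $X$ is not a finite union of 1-pieces, and $N_1(\varepsilon)$ has exact order $\ln(1/\varepsilon)$.

**EXAMPLE 2.** Let $m=2$, $k=1$ and $A=\infty$, with $y_1,y_2\le1$ on $D$. The pieces of Theorem 2 are

$$\{x\in D:\ \lambda_1y_1\le\sigma,\ \ \lambda_2y_2\le\sigma,\ \ \lambda_1y_1+\lambda_2y_2\ge\sigma\},$$

where $\sigma\in\{2,3\}$ and $\lambda_1,\lambda_2$ are powers of two. For $\varepsilon=2^{-20}$ there are $2\cdot21^2=882$ of them, against about two million obtained by freezing $t$ in (1). By Theorem 3(b), the order $\ln^2(1/\varepsilon)$ cannot be improved for the constraints $s_1\le x_1^2$, $s_2\le x_2^2$ in $R^4$.
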